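# Optimal Great-Circle Assignments Lose Local Connectivity on Random Globular Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fundamental Forms Graph Construction (FFGC) connects a point cloud by matching it to a triangulated Fibonacci sphere, in order to keep neighborhoods that radial projection breaks. We show that better optimization cannot achieve this on random globular clouds, when cloud distances are Euclidean and template distances are measured along great circles (the original uses hop counts). For $n$ uniform points in a ball, every minimizer *is* radial projection, up to an orthogonal map and an expected weighted squared error $O(\log n/n)$. In expectation, only $O(n^{5/6}\sqrt{\log n})$ of the $\Theta(n)$ contacts become edges. For every bounded density on the ball close enough to uniform, an assignment within $o(n^{-2/3})$ of the normalized optimum keeps only $o(n)$ contacts within $o(n^{1/6})$ hops, with high probability. In the uniform case the tolerance $n^{-2/3}$ is sharp. The main tool is an exact and stable solution of the Gromov–Wasserstein problem between the Euclidean ball and the geodesic sphere.

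## Introduction

A geometric graph neural network with $L$ layers can compare two atoms only if the input graph joins them by a short path. Rigidity-based constructions give sparse graphs that determine generic clouds (Sverdlov and Dym 2025; Wang et al. 2025), but their edges need not join nearby atoms. The spherical convex hull graph (SCHull) of Wang et al., for example, projects the cloud radially and can connect buried atoms to surface atoms.

FFGC (Anonymous, n.d.) is meant to remove this defect. It fixes a triangulated sphere and assigns points to vertices by minimizing $\|S-PDP^\top\|_F$, where $D$ and $S$ hold the distances in the cloud and in the template. The authors illustrate the gain on one protein and leave contact preservation to future work. Since their solver is a heuristic, it is natural to ask how much a perfect solver would gain.

We answer this for random globular clouds, with Euclidean $D$ and great-circle $S$.

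1. Between the uniform ball and the sphere, radial projection is the only optimal coupling up to $O(3)$, and it is quadratically stable (Theorem 0.1).
2. For uniform samples, the suboptimality of *every* assignment is comparable to its weighted squared distance from radial projection, up to $O(\log n/n)$ in expectation (Theorem 0.2). Minimizers therefore lose almost all contacts, and a typical edge has length of order at least $1/\log n$ in a cloud of radius one (Corollary 0.1).
3. The loss of contacts persists for all bounded densities on the ball in a fixed neighborhood of the uniform one, and for stationary points whose value is close enough to optimal (Theorem 0.3).
4. The template itself can keep contacts. For uniform samples and fixed $L$, some assignment misses only an $O(L^{-2/3})$ fraction of contacts within $L$ hops and is suboptimal by $O(n^{-2/3})$, both in expectation (Proposition 0.1).

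On the Fibonacci template, hop counts agree with scaled great-circle distances only up to constant factors. Our lower bounds do not cover the hop-count objective itself.

## Background

Let $\mu$ and $\sigma$ be the uniform probability measures on the unit ball $B\subset\mathbb R^3$ and the sphere $\mathbb S^2$. Write $d$ for great-circle distance, $W_p$ for Wasserstein distance, $\hat x=x/|x|$, and $s_v(x)=\operatorname{sign}(v\cdot x)$. Positive constants $c,C$ may change between lines, and $n$ is large.

**Template Graphs** A template is the triangulated convex hull of $y_1,\dots,y_n\in\mathbb S^2$, with empirical measure $\nu_n$.

**Definition 0.1.** *(Regular Template) A family of templates is regular if its vertices are $cn^{-1/2}$-separated, its covering radius is at most $Cn^{-1/2}$, and $W_2^2(\nu_n,\sigma)\le C\log n/n$.*

In a regular template, a cap of radius $\beta\ge n^{-1/2}$ holds $O(n\beta^2)$ vertices, and hop distance is comparable to $\sqrt n\,d$. Indeed, each hull face cuts off an empty cap, so it has diameter $O(n^{-1/2})$ and $O(1)$ vertices. Conversely, an arc of length $t$ meets $O(1+t\sqrt n)$ Voronoi cells, and vertices with touching cells share a hull face.

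**Lemma 0.1.** *(Fibonacci Spheres) For odd $n$, the points with height $2k/n$ and longitude $2\pi k\alpha$, where $|k|<n/2$ and $\alpha=(\sqrt5-1)/2$, form a regular template.*

*Proof.* Separation and covering are the quasi-uniformity proved by Hardin, Michaels, and Saff (2016, Proposition 2). Take a Fibonacci number $q\in[\sqrt n,2\sqrt n]$. Then $|\alpha-p/q|\le q^{-2}$ for some $p$ coprime to $q$. So any $q$ consecutive points lie within $2\pi/q$ in longitude of $q$ distinct, equally spaced meridians.

Split the indices into blocks of $q$. Cut each block's latitude band, of measure $q/n$, into equal sectors around these meridians, and send each point to its sector. In the $j$th band from the nearer pole, the squared displacement is $O(q/(nj)+q^{-2})$. Summing with weights $q/n$ gives $O(\log n/n)$. The fewer than $q$ remaining points go to a polar cap at total cost $O(q^2/n^2)$. ∎

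All templates below are regular.

**Assignment Problem** An assignment $\tau$ sends $x_i\in B$ to $z_i=y_{\tau(i)}$ and defines the coupling $\gamma_\tau=\frac1n\sum_i\delta_{(x_i,z_i)}$. Put
$$J(\gamma)=\iint|x-x'|\,d(y,y')\,d\gamma(x,y)\,d\gamma(x',y').$$
For $D_{ij}=|x_i-x_j|$ and $S_{kl}=\lambda d(y_k,y_l)$ with $\lambda>0$, the squared FFGC objective is a constant minus $2\lambda n^2J(\gamma_\tau)$. Its minimizers therefore do not depend on $\lambda$.

**Definition 0.2.** *(Excess and Radial Error)*
$$\operatorname{exc}(\tau)=\max_{\tau'}J(\gamma_{\tau'})-J(\gamma_\tau),\qquad V(\tau)=\min_{R\in O(3)}\frac1n\sum_i|x_i|\,|\hat x_i-Rz_i|^2 .$$

**Contacts** Fix $K>0$. A *contact* is a pair with $|x_i-x_j|\le Kn^{-1/3}$, which is a fixed radial cutoff in units of the point spacing. Independent samples from a bounded density have $\Theta(n)$ contacts with high probability. Constants may depend on $K$, on the density bound, and on the template family.

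**Two Elementary Facts** A random hemisphere separates $y$ from $y'$ with probability $d(y,y')/\pi$. Thus
$$d(y,y')=\frac\pi2\Big(1-\int s_v(y)s_v(y')\,d\sigma(v)\Big).\tag{1}$$
Next, if a real random variable $T$ has density at most $3/4$, then every event $A$ satisfies
$$P(A)^2\le3\,E[|T|1_A],\tag{2}$$
because $P(|T|\le t)\le3t/2$. This applies to $v\cdot X$ for a unit vector $v$ and $X\sim\mu$ or $X\sim\sigma$.

## The Continuum Assignment Problem

Following Nguyen (2026), we use (1) to turn a coupling into a family of bisections. We then need the best bisection of the ball. Put
$$Q(f)=-\iint|x-x'|f(x)f(x')\,d\mu\,d\mu,$$
and let $Q_*=Q(s_v)$, which does not depend on the unit vector $v$.

**Lemma 0.2.** *(Half-Balls Are Maximum Bisections) If $f:B\to[-1,1]$ has $\int f\,d\mu=0$, and $p=\int xf\,d\mu$, then $|p|\le3/8$ and*
$$Q_*-Q(f)\ge\tfrac1{40}\big(\tfrac38-|p|\big).$$

*Proof.* Since $\int|v\cdot x|\,d\mu=3/8$, we have $|p|\le3/8$, with equality for $f=s_v$. It suffices to show that $s_v$ maximizes $\tilde Q(f)=Q(f)-|p|^2/15$.

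*Step 1: separating the shells.* Write $x=r\omega$, $x'=s\omega'$, $a=\min(r,s)$, $b=\max(r,s)$, and $d\rho=3r^2dr$. The Legendre expansion of distance is
$$-|x-x'|=\sum_{l\ge0}k_lP_l(\omega\cdot\omega'),\qquad k_l=\frac{a^l}{(2l-1)b^{l-1}}-\frac{a^{l+2}}{(2l+3)b^{l+1}}.$$
The kernel of $\tilde Q$ has coefficients $\tilde k_1=k_1-rs/15$ and $\tilde k_l=k_l$ otherwise. These are nonnegative for $l\ge1$. Put $\beta_l(r)=\int\tilde k_l\,d\rho(s)$. The even coefficients with $l\ge2$ telescope to $a^2/(3b)$, and integration gives
$$\beta_1=\frac{19r}{20}-\frac{3r^3}5+\frac{r^4}4\ge\frac{3r}5,\qquad\sum_{l\ge2\text{ even}}\beta_l=\frac{r^2}2-\frac{3r^4}{10}\le\frac r4.\tag{3}$$

Let $f_r(\omega)=f(r\omega)$ have mean $m(r)$. The forms $B_l(g,g')=\iint P_l(\omega\cdot\omega')g(\omega)g'(\omega')\,d\sigma\,d\sigma$ are positive semidefinite, so $2B_l(f_r,f_s)\le B_l(f_r,f_r)+B_l(f_s,f_s)$. Hence, with $A_r(g)=\sum_{l\ge1}\beta_l(r)B_l(g,g)$,
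$$\tilde Q(f)\le\iint k_0\,m(r)m(s)\,d\rho\,d\rho+\int A_r(f_r)\,d\rho,\tag{4}$$
with equality for $f=s_v$.

*Step 2: one shell.* We claim that every $g:\mathbb S^2\to[-1,1]$ with mean $m$ satisfies
$$A_r(g)\le A_r(s_v)-\tfrac3{20}rm^2.\tag{5}$$
The form $A_r$ is convex and weak-* continuous, so its maximum at fixed mean is attained at a $\pm1$-valued function. Its kernel increases with $\omega\cdot\omega'$, because $rs/|x-x'|\ge rs/15$. For a bounded nondecreasing kernel $k$, caps maximize $\iint_{A\times A}k(\omega\cdot\omega')$ among sets $A$ of given area (Baernstein and Taylor 1976). So we may take $g=\pm1$ on a cap and its complement. Then $B_l(g,g)=I_l(m)^2$, where
$$I_l(t)=\int_t^1P_l=\frac{(1-t^2)P_l'(t)}{l(l+1)}.$$

By symmetry let $m\ge0$. Sonin's function $I_l^2+(1-t^2)P_l^2/(l(l+1))$ has derivative $-2tP_l^2/(l(l+1))$, so it decreases on $[0,1]$. For odd $l$ this gives $I_l(m)^2\le I_l(0)^2$. For $l=1$ we have exactly
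$$I_1(0)^2-I_1(m)^2=\tfrac14m^2+\tfrac14m^2(1-m^2).$$

For even $l\ge2$ we have $I_l(0)=0$, and the same monotonicity gives $(1-t^2)P_l(t)^2\le P_l(0)^2\le1/4$. Thus $|I_l(m)|\le\frac12\arcsin m\le0.55\,m$ for $m\le2/3$. For $m\ge2/3$ use $|I_l(m)|\le1-m$. In both ranges $I_l(m)^2\le\frac35m^2(1-m^2)$. Combining these bounds with (3) proves (5).

*Step 3: the radial term.* Let $\Phi(t)=\int_0^tm\,d\rho$, so $\Phi(0)=\Phi(1)=0$. We have $k_0=-b-a^2/(3b)$. The kernel $a^2/b=\min(r^3,s^3)/(rs)$ is positive semidefinite, and $-b=-1+\int_0^11_{r\le t}1_{s\le t}\,dt$. So the first term of (4) is at most $\int_0^1\Phi^2$.

The function $w=r^2-r^4$ satisfies $-(w'/r)'=8r\ge20w$. Picone's identity gives
$$\frac{\Phi'^2}r-\Big(\frac{\Phi^2w'}{rw}\Big)'=\frac1r\Big(\Phi'-\frac{\Phi w'}w\Big)^2+\frac{8r}w\Phi^2\ge20\Phi^2.$$
The boundary terms vanish, because $\Phi=O(r^3)$ at $0$ and $\Phi=O(1-r)$ at $1$. Therefore
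$$\int_0^1\Phi^2\le\frac1{20}\int_0^1\frac{\Phi'^2}r\,dr=\frac3{20}\int rm^2\,d\rho.$$
Together with (4) and (5), this gives $\tilde Q(f)\le\tilde Q(s_v)$. ∎

Let $\gamma_*$ be the law of $(X,\hat X)$ for $X\sim\mu$, and put $J_*=J(\gamma_*)$.

**Theorem 0.1.** *(Radial Projection Is Optimal and Stable) If $X\sim\mu$ and $Y\sim\sigma$ have joint law $\gamma$, then*
$$J_*-J(\gamma)\ge c\min_{R\in O(3)}E\,|X|\,|\hat X-RY|^2.$$

*Proof.* The function $f_v(x)=E[s_v(Y)\mid X=x]$ has mean zero. Let $p_v=E[s_v(Y)X]$ and $\delta^2=\int(\frac38-|p_v|)\,d\sigma(v)$. By (1) and Lemma 0.2,
$$J_*-J(\gamma)=\frac\pi2\int\big(Q_*-Q(f_v)\big)\,d\sigma(v)\ge\frac\pi{80}\delta^2.$$

Let $u_v$ be the direction of $p_v$, chosen arbitrarily if $p_v=0$. Let $\eta(v)$ be the probability of the event $A_v=\{s_v(Y)\ne s_{u_v}(X)\}$. We have $\frac38-|p_v|=2E[|u_v\cdot X|1_{A_v}]$, so (2) gives $\int\eta^2d\sigma\le C\delta^2$.

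Both $Y$ and $\hat X$ are uniform, so (1) gives $|d(v,v')-d(u_v,u_{v'})|\le\pi(\eta(v)+\eta(v'))$. The same bound holds for $|v\cdot v'-u_v\cdot u_{v'}|$.

By averaging, some orthonormal basis has $\sum_i\eta(e_i)^2\le C\delta^2$. Define a linear map by $Ue_i=u_{e_i}$. Then $\|U^\top U-I\|\le C\delta$, so polar decomposition gives $R\in O(3)$ with $\|U-R\|\le C\delta$. Also $|U^\top u_v-v|\le C(\eta(v)+\delta)$. Hence $\int|u_v-Rv|^2d\sigma\le C\delta^2$.

Finally, $\int s_v(y)v\,d\sigma(v)=y/2$ and $E|X|=3/4$, so
$$\tfrac14E|X||\hat X-RY|^2=\int\big(\tfrac38-p_v\cdot Rv\big)d\sigma=\delta^2+\tfrac12\int|p_v||u_v-Rv|^2d\sigma\le C\delta^2.\qquad∎$$

## Finite Point Clouds

A sample lies at Wasserstein distance of order $n^{-1/3}$ from $\mu$. This is the contact scale, so a direct approximation says nothing about contacts. We instead move points far in the radial direction and very little in angle. Below, $\mathbb E$ averages over the cloud, while $E$ and $P$ are conditional on it.

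**Theorem 0.2.** *(Excess Measures Radial Error) Let $x_1,\dots,x_n$ be independent with law $\mu$. There is a random variable $\xi$ with $\mathbb E\xi^2\le C\log n/n$ such that, for all assignments simultaneously,*
$$cV(\tau)-C\xi^2\le\operatorname{exc}(\tau)\le CV(\tau)+C\xi^2.$$

*Proof.* Let $(X,Y)=(x_I,z_I)$ for a uniform index $I$, and let $\Omega=\hat X$. Fix $\varepsilon\in(0,1/4]$, to be chosen later.

*Step 1: a continuum copy.* Rank the points by radius. Form blocks of ranks $(n_{j-1},n_j]$, where $n_0=0$ and $n_j=\min(n,\lfloor(1+\varepsilon)n_{j-1}\rfloor+1)$.

If $I$ is in block $j$, draw $\tilde\Omega$ given $\Omega$ from an optimal quadratic transport plan between that block's directions and $\sigma$. Independently draw $t$ uniformly from $(n_{j-1},n_j]$, and put $\tilde X=(t/n)^{1/3}\tilde\Omega$. Then $\tilde X\sim\mu$. Draw $\tilde Y\sim\sigma$ given $Y$ from an optimal plan between $\nu_n$ and $\sigma$.

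Let $Z$ be the event $\big||X|-|\tilde X|\big|>2\varepsilon|\tilde X|$. Define
$$U_n(v,x)=\frac1n\sum_k|x-x_k|s_v(x_k),\qquad U(v,x)=\int|x-x'|s_v(x')\,d\mu(x'),$$
and let $\zeta=\sup|U_n-U|$ over $\mathbb S^2\times B$. Set
$$\xi^2=E|\tilde X||\Omega-\tilde\Omega|^2+E|Y-\tilde Y|^2+P(Z)+\zeta^2.$$
This does not depend on $\tau$. Each term has expectation $O_\varepsilon(\log n/n)$:

- Directions are independent of radii, and $N$ uniform points on $\mathbb S^2$ satisfy $\mathbb EW_2^2\le C\log(2N)/N$ (Ambrosio, Stra, and Trevisan 2019). So block $j$ contributes at most $C(n_j/n)^{1/3}\log n/n$, and these bounds sum geometrically.
- The second term is bounded by regularity.
- If $I$ has rank $k\ge10/\varepsilon$, then $|t-k|\le\varepsilon t+1$, and $Z$ forces $|n|X|^3-k|>\varepsilon k/2$. Cubed radii are uniform order statistics, so Chebyshev's inequality bounds this probability by $C/(\varepsilon^2k)$. Average over $k$.
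- For $\zeta$, apply Hoeffding's inequality on a $1/n$-net of pairs $(v,x)$. Both functions are Lipschitz in $x$. Moving $v$ changes signs only in a slab of width $2/n$, whose count obeys the same inequality.

*Step 2: comparing objectives.* Write $J(X,Y)$ for $J$ of the joint law. Put $F=J(X,\Omega)-J(X,Y)$ and $e_v=s_v(Y)-s_v(X)$. With primes denoting independent copies, (1) gives
$$F=\frac\pi2\int\Big(2E[e_vU_n(v,X)]+E[|X-X'|e_ve_v']\Big)d\sigma(v).\tag{6}$$
The same formula, with tildes and with $U$ in place of $U_n$, gives $\tilde F=J_*-J(\tilde X,\tilde Y)$. Put
$$a=|\Omega-\tilde\Omega|+|Y-\tilde Y|,\qquad w=|\tilde\Omega-\tilde Y|,\qquad\tilde V=E|\tilde X|w^2.$$
Note that $E|\tilde X|a^2\le2\xi^2$. We claim, with $C$ independent of $\varepsilon$, that
$$|F-\tilde F|\le C\big(\varepsilon\tilde V+\xi\tilde V^{1/2}+\xi^2\big),\qquad\tilde F\le C\tilde V.\tag{7}$$

For unit vectors $y,y'$, we have $\int|s_v(y)-s_v(y')|\,d\sigma\le|y-y'|$, and a sign difference forces $|v\cdot y|\le|y-y'|$. With (2), this gives
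$$\int(E|\tilde e_v|)^2d\sigma\le C\tilde V,\qquad\int(E|e_v-\tilde e_v|)^2d\sigma\le C\xi^2.\tag{8}$$
Moreover $|X-\tilde X|\le2\varepsilon+1_Z+|\tilde X|a$, so $E|X-\tilde X||\tilde e_v|\le2\varepsilon E|\tilde e_v|+C\xi$. In the quadratic term of (6), first replace $e$ by $\tilde e$ and then $X$ by $\tilde X$. By (8) and Cauchy–Schwarz, both errors satisfy the first bound in (7).

For the linear term, $U(v,\cdot)$ vanishes on $v^\perp$ by reflection. Its gradient is bounded by $1$ and its Hessian by $\int|x-x'|^{-1}d\mu(x')\le3/2$. So $U(v,x)=(v\cdot x)g_v(x)$, with $g_v$ uniformly bounded and Lipschitz. Passing through the point $|X|\tilde\Omega$, we get, outside $Z$,
$$|U(v,X)-U(v,\tilde X)|\le C|\tilde X|\big(a+\varepsilon|v\cdot\tilde\Omega|\big).$$
If $e_v$ or $\tilde e_v$ is nonzero, then $|v\cdot\tilde\Omega|\le2a+w$. Also $\int|e_v|\,d\sigma\le a+w$ and $\int|e_v-\tilde e_v|\,d\sigma\le a$. Therefore
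$$\int\big|e_vU_n(v,X)-\tilde e_vU(v,\tilde X)\big|\,d\sigma\le\zeta(a+w)+C|\tilde X|(a+w)(a+\varepsilon w)+C1_Z.$$
Take expectations and apply Cauchy–Schwarz, using $E|\tilde X|^{-1}=3/2$ for the first term. This proves the first bound in (7). The second follows from (8) and $|U(v,x)|\le C|v\cdot x|$.

*Step 3: conclusion.* Applying one orthogonal map to $Y$ and $\tilde Y$ changes none of $F,\tilde F,\xi$. Choose it to minimize $\tilde V$, so that $\tilde F\ge c\tilde V$ by Theorem 0.1. Outside $Z$ the radii $|X|$ and $|\tilde X|$ are comparable, so $\tilde V+\xi^2$ is comparable to $V(\tau)+\xi^2$. For a small enough constant $\varepsilon$, (7) now gives
$$cV(\tau)-C\xi^2\le F\le CV(\tau)+C\xi^2.$$

Transport $\tilde\Omega$ optimally to a template vertex. This couples indices to vertices with expected cost $|x_i||\hat x_i-y|^2$ at most $C\xi^2$. By Birkhoff's theorem, some permutation does as well. Hence $|\min_\tau F|\le C\xi^2$, and $\operatorname{exc}(\tau)=F-\min_\tau F$ finishes the proof. ∎

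**Corollary 0.1.** *(Few Short Edges) In the setting of Theorem 0.2, let $\tau$ be any cloud-dependent assignment with $\mathbb E\operatorname{exc}(\tau)\le\eta$, where $\eta\ge\log n/n$. The expected number of pairs within distance $t$ and within $L$ hops is at most*
$$C\big(Ln^{3/2}\sqrt{\eta t}+L^2nt\big).$$
*In particular, a minimizer makes $O(n^{5/6}\sqrt{\log n})$ contacts into edges in expectation. For $0<\delta\le1$, the expected fraction of its edges shorter than $\delta/\log n$ is $O(\sqrt\delta)$.*

*Proof.* Let $R$ attain $V(\tau)$, and put $a_i=|x_i||\hat x_i-Rz_i|$. Then $\mathbb E\sum_ia_i^2\le Cn\eta$. Each vertex has $O(L^2)$ others within $L$ hops. So, in expectation, at most $CL^2n\eta/\lambda^2$ of the pairs have an endpoint with $a_i>\lambda$.

Every other pair satisfies $|x_i\times x_j|\le\lambda':=2\lambda+CLn^{-1/2}$ and $|x_i-x_j|\le t$. These conditions do not involve $\tau$. Given $x_i$, they confine $x_j$ to a cylinder of length $2t$ and radius $\lambda'/|x_i|$. Since $\mathbb E|x_i|^{-2}=3$, the expected number of such pairs is $O(n^2t\lambda'^2)$. Choose $\lambda^2=L\sqrt{\eta/(nt)}$. ∎

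## Beyond the Uniform Ball

We now show that the loss of contacts needs neither exact symmetry nor exact optimization. Define the linearized cost and its gap by
$$\ell_\tau(x,y)=\int|x-x'|\,d(y,y')\,d\gamma_\tau(x',y'),\qquad\operatorname{gap}(\tau)=\max_{\tau'}\int\ell_\tau\,d(\gamma_{\tau'}-\gamma_\tau).$$
Fixed points of the conditional-gradient iteration have gap zero. Since both distances have negative type, $J$ is convex on couplings with fixed marginals (Séjourné, Vialard, and Peyré 2021; Vayer 2026). Hence $\operatorname{gap}\le\operatorname{exc}/2$, and a permutation maximizes $J$ among all couplings of the two finite sets.

**Theorem 0.3.** *(Contact Loss Is Robust) There is an absolute constant $\varepsilon_0>0$ with the following property. Draw the cloud independently from a law $\mu'$ on $B$ with bounded density and $W_1(\mu',\mu)\le\varepsilon_0$. Let $1\le L=o(n^{1/6})$ and $\eta_n=o(n^{-2/3})$. Over all assignments with $\operatorname{exc}(\tau)\le\varepsilon_0$ and $\operatorname{gap}(\tau)\le\eta_n$, the largest number of contacts within $L$ hops is $o(n)$ in probability. For large $n$, this includes all assignments with $\operatorname{exc}(\tau)\le\eta_n$.*

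*Proof. Step 1: a rank condition.* For a probability measure $\gamma$ on $B\times\mathbb S^2$, define
$$G(x,y)=\int|x-x'|\,\nabla_yd(y,y')\,d\gamma,\qquad M(x,y)=\int\nabla_yd(y,y')\otimes\frac{x-x'}{|x-x'|}\,d\gamma.$$
Set the integrands to zero where they are undefined. Here $\nabla_yd(y,y')=-\Pi y'/|\Pi y'|$, with $\Pi$ the projection onto $y^\perp$. The matrix $M$ is the $x$-derivative of $G$, and $\|M\|\le1$. The map $(\gamma,x,y)\mapsto M$ is continuous at every $\gamma$ with atomless marginals, because the discontinuities of its integrand are then $\gamma$-null.

For $\gamma=\gamma_*$ and a unit vector $e\perp y$,
$$e\cdot Me=\int\frac{e\cdot x'}{|\Pi x'|}\;\frac{e\cdot(x'-x)}{|x'-x|}\,d\mu(x')>0.$$
Indeed, on almost every line parallel to $e$, the first factor is odd and has the sign of $e\cdot x'$, while the second is strictly increasing. By compactness, there are $c_0>0$ and an open neighborhood $\mathcal U$ of $\gamma_*$ on which
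$$e\cdot M(x,y)e\ge c_0\quad\text{for all }x\in B,\ y\in\mathbb S^2,\text{ and unit }e\perp y.\tag{9}$$

Theorem 0.1 and compactness give an $\varepsilon_0$ with the following property. If $\gamma$ couples $\mu'$ and $\sigma$, with $W_1(\mu',\mu)\le\varepsilon_0$ and $J(\gamma)\ge J_*-(1+2\pi)\varepsilon_0$, then $\gamma\in\mathcal U$ after an orthogonal map of the sphere.

*Step 2: reduction to a deterministic sequence.* Each of the following holds with probability tending to one, by Chebyshev's inequality, since each count has variance $O(n)$.

- (a) The squared contact degrees sum to at most $Cn$.
- (b) For a fixed integer $\Lambda$, at most $Cn/\Lambda$ contacts are shorter than $n^{-1/3}/\Lambda$.
- (c) For a fixed dyadic cube of side $\delta$ and a fixed rational cap $\Theta$, at most $Cn\delta^3\sigma(\Theta)$ contacts start in the cube and have direction in $\Theta$.

Passing to subsequences, we may fix an outcome on which each of these countably many statements eventually holds and the empirical measures converge to $\mu'$. Take any admissible assignments along a further subsequence with $\gamma_\tau\to\gamma$. It suffices to show that they keep $o(n)$ contacts within $L$ hops.

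Transporting the marginals of $\gamma_*$ shows that $\max_\tau J(\gamma_\tau)\ge J_*-2\pi\varepsilon_0-o(1)$. So, after an orthogonal map, $\gamma\in\mathcal U$ and eventually $\gamma_\tau\in\mathcal U$. Write $G_n,M_n$ for the functions of $\gamma_\tau$, and $M$ for that of $\gamma$. Then $M$ is continuous and $M_n\to M$ uniformly.

*Step 3: nearby vertices have nearby gradients.* The $k$th term of $G_n(x,y)-G_n(x,y')$ is at most $\frac Cn\min\{1,|y-y'|/\sin d(y,z_k)\}$. Summing with the cap bound for regular templates gives
$$|G_n(x,y)-G_n(x,y')|\le C(|y-y'|+1/n).\tag{10}$$

By linear programming duality, there are numbers $\phi_i$ such that, with $\psi(y)=\max_i(\ell_\tau(x_i,y)-\phi_i)$, the slacks $t_i=\psi(z_i)+\phi_i-\ell_\tau(x_i,z_i)\ge0$ have mean $\operatorname{gap}(\tau)$. The function $\psi$ is $C$-Lipschitz, and we normalize it so that $0\le\psi\le C$. Put $p_i=G_n(x_i,z_i)\perp z_i$. Integrating (10) along an arc gives
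$$\psi(y)\ge\psi(z_i)-t_i+p_i\cdot y-C_1(|y-z_i|^2+1/n).$$
Let $\Psi=\psi+2C_1$ and $q_i=p_i+\Psi(z_i)z_i$. Since $|y-z_i|^2=2-2y\cdot z_i$, we obtain
$$q_i\cdot y\le\Psi(y)+t_i+C_1/n,\qquad q_i\cdot z_i=\Psi(z_i).$$

Choose $\beta_n=o(n^{-1/3})$ with $Ln^{-1/2}+\sqrt{\eta_n}=o(\beta_n)$. Call $i$ *tight* if $t_i\le\beta_n^2$. All but $o(n)$ indices are tight. The function $h(u)=\max_{i\text{ tight}}q_i\cdot u$ on $\mathbb R^3$ is convex, $C$-Lipschitz and homogeneous of degree one. For tight $j$ and all $u$,
$$h(u)\ge h(z_j)+q_j\cdot(u-z_j)-C\beta_n^2.\tag{11}$$

For tight $i$ and $\beta_n\le\beta\le1/8$, let $o_i(\beta)$ be the largest $|p_i-p_j|$ over tight $j$ with $|z_i-z_j|\le\beta$. We claim that
$$\sum_{i\text{ tight}}o_i(\beta)\le Cn\beta.\tag{12}$$
Subtract from $h$ a supporting affine function at $z_i$, with slope $g$. Let $m_i$ be the maximum of the nonnegative remainder on the ball $B(z_i,2\beta)$. Taking $u-z_j$ of length $\beta$ along $q_j-g$ in (11) gives $|q_j-g|\le m_i/\beta+C\beta$. Hence $o_i(\beta)\le2m_i/\beta+C\beta$.

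Let $H(t)$ be the mean of the remainder over the sphere of radius $t$ about $z_i$. Subharmonicity gives $m_i\le CH(4\beta)$. Since $H$ is convex and $H(0)=0$, the divergence theorem gives
$$H(4\beta)\le4\beta H'(4\beta)\le C\beta^{-1}\Delta h\big(B(z_i,4\beta)\big),$$
where $\Delta h$ is the Laplacian measure. These balls overlap at most $Cn\beta^2$ times and lie in the shell $\big||u|-1\big|\le4\beta$. By homogeneity, $\Delta h(B(0,t))=t^2\Delta h(B(0,1))$, so the shell has mass $O(\beta)$. Thus $\sum m_i\le Cn\beta^2$, which proves (12).

*Step 4: counting.* Fix a large integer $\Lambda$ and a small dyadic $\delta$. Discard each index that is not tight, or has $o_i(\beta_n)>\Lambda\beta_n$ or $o_i(\delta)>\Lambda\delta$. Also discard contacts shorter than $n^{-1/3}/\Lambda$. By (12), (a), (b) and Cauchy–Schwarz, this removes at most $Cn/\sqrt\Lambda+o(n)$ contacts.

Partition the sphere into $O(\delta^{-2})$ cells of diameter at most $\delta$. By (10), the remaining points assigned to one cell satisfy $|G_n(x,y)-p|\le C\Lambda\delta$ for some common $y$ and $p$. If $x-x'=e+ty$ with $e\perp y$, then (9) gives
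$$c_0|e|\le|G_n(x,y)-G_n(x',y)|+|t|.$$
Slicing perpendicular to $y$, we see that these points meet $O(\Lambda^3/\delta)$ dyadic cubes of side $\delta$. So only $O(\Lambda^3\delta^{-3})$ cube–cell pairs are occupied.

Consider a remaining contact $i,j$ within $L$ hops, with unit direction $u$. Then $|z_i-z_j|\le\beta_n$, so
$$|G_n(x_i,z_i)-G_n(x_j,z_i)|\le C\Lambda\beta_n=o(|x_i-x_j|).$$
Hence $M(x_i,z_i)u\to0$, uniformly over these contacts. By (9), the second singular value of $M$ is at least $c_0$. By uniform continuity, $u$ therefore lies within an angle $\alpha(\delta)$ of a line that depends only on the cube–cell pair, where $\alpha(\delta)\to0$ as $\delta\to0$.

By (c), each pair contributes at most $Cn\delta^3\alpha(\delta)^2$ contacts. The total, including the discarded contacts, is at most
$$Cn\big(\Lambda^3\alpha(\delta)^2+\Lambda^{-1/2}\big)+o(n).$$
Let $n\to\infty$, then $\delta\to0$, then $\Lambda\to\infty$. ∎

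## The Price of Locality

The tolerance $o(n^{-2/3})$ in Theorem 0.3 cannot be replaced by $O(n^{-2/3})$.

**Proposition 0.1.** *(Local Assignments Are Nearly Optimal) For uniform samples, fixed $L\ge1$ and large $n$, there is a randomized assignment with $\mathbb E\operatorname{exc}(\tau)\le CL^{4/3}n^{-2/3}$ that leaves at most $CL^{-2/3}n$ contacts more than $L$ hops apart in expectation.*

*Proof.* Put $k=\lfloor cL^2\rfloor$ for a small constant $c$. If $k=0$, take a minimizer. Otherwise we form $\lfloor n/k\rfloor-1$ groups of size $k$ on each side, leaving fewer than $2k$ elements over.

*Template groups.* Cut the sphere into two polar caps and sectors of latitude bands, each of diameter $O(\sqrt{k/n})$ and holding at least $k$ vertices. List the vertices band by band, taking sectors in order of longitude. Any $k$ consecutive vertices lie in two touching regions, so they are within $C\sqrt k\le L$ hops. Cut this list into groups.

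*Cloud groups.* Map $B$ onto a cube by a radial bi-Lipschitz map, and order the points along the Hilbert curve. This curve preserves measure, is $1/3$-Hölder, and traverses each dyadic cube during one interval. Cut the list into consecutive groups, starting at a uniform offset in $\{0,\dots,k-1\}$.

Let $\Delta_i$ be the diameter of the group of $x_i$, and zero for leftovers. The curve parameters have density bounded below, so the usual moment bound for spacings gives $\mathbb E\frac1n\sum_i\Delta_i^4\le C(k/n)^{4/3}$.

For a given contact, the smallest dyadic cube containing both points has side $a$ with probability $O(n^{-1/3}/a)$. In that case their expected distance in the list is at most $1+Cna^3$. So the groups split the contact with probability at most
$$\frac1k+C\sum_{a\text{ dyadic}}\frac{n^{-1/3}}a\min\Big(1,\frac{na^3}k\Big)\le Ck^{-1/3}.$$
Leftover points meet $o(n)$ contacts in expectation. Hence any assignment that maps groups to groups satisfies the contact bound.

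*Matching the groups.* Take a minimizer, with the orthogonal map $R$ attaining its radial error. Change it on $O(k)$ indices so that leftovers go to leftovers. Its total cost $\sum_j|x_j||\hat x_j-Rz_j|^2$ then has expectation $O(\log n+k)$, by Theorem 0.2.

It induces a $k$-regular bipartite multigraph on the groups, which splits into $k$ perfect matchings. Choose the cheapest, and map matched groups to each other arbitrarily. Suppose the edge $x_j\mapsto z_j$ matches the group of $x_i$, and $x_i$ is sent to $y$. Then
$$|x_i||\hat x_i-Ry|^2\le C\big(\Delta_i^2/|x_i|+|x_j||\hat x_j-Rz_j|^2+k/n\big).$$
If $|x_i|\le2|x_j|$, this follows from $|\hat x_i-\hat x_j|\le2\Delta_i/|x_i|$. Otherwise $|x_i|\le2\Delta_i$, and the first term suffices. Summing and using $\mathbb E|x_i|^{-2}=3$ gives $\mathbb EV\le C(k/n)^{2/3}$. Apply Theorem 0.2. ∎

## Characterization of Prior Approaches

**SCHull Graphs** Wang et al. (2025) triangulate the radial projection about the centroid, and FFGC was proposed as a more local alternative. Theorem 0.2 shows that, on uniform samples, the great-circle objective selects essentially the same placement on the sphere. The completeness results for both constructions are unaffected.

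**Explicit Gromov–Wasserstein Optimizers** Arya et al. (2023) solved the problem between spheres with squared Euclidean distances. The closest work is Nguyen (2026), who proved that equatorial maps are optimal between geodesic spheres. The reduction to hemisphere preimages is Nguyen's, building on Bilyk, Dai, and Matzke (2018). Nguyen's main theorem has a sphere as its source and gives no stability estimate.

For a solid source, rearrangement on each sphere is not enough, because radial cuts compete with planar ones. With half the mass at the center and half on $\mathbb S^2$, separating the two parts gives $Q=1/6$, while a plane through the center gives at most $1/16$. Lemma 0.2 settles this competition for the ball. To our knowledge, that lemma and Theorem 0.1 are new.

**Sampling and Dimension Mismatch** Zhang et al. (2024) and Leung, Okada, and Wong (2026) bound the sampling error of the Gromov–Wasserstein value. Theorem 0.2 instead controls the assignments, at a resolution finer than the point spacing. Transport maps to a space of lower dimension have extended fibers (McCann and Pass 2020), and this picture guides Theorem 0.3. Lui et al. (2018) bound the precision and recall of continuous dimension reduction. The loss proved here is specific to near-optimal assignments, since Proposition 0.1 avoids it on the same template.

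## Concluding Remarks

On random globular clouds, solving the great-circle FFGC problem accurately loses almost all contacts. For the uniform ball, keeping most contacts within a bounded number of hops costs only order $n^{-2/3}$ in the objective, and an accurate optimizer gives them up for that gain.

Our bounds transfer to another template matrix $S$ if a positive multiple of it differs from great-circle distance by $\eta$ on average, since its minimizers then have excess at most $4\eta$. We have no such estimate for Fibonacci hop counts, and that case remains open. So do clouds far from a ball and weightings $D$ other than Euclidean distance.

## References

Ambrosio, L.; Stra, F.; and Trevisan, D. 2019. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173: 433–477.

Anonymous. n.d. Improving Local Connectivity in Sparse and Rigid Graphs. Manuscript.

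Arya, S.; Auddy, A.; Clark, R. A.; Lim, S.; Mémoli, F.; and Packer, D. 2023. The Gromov–Wasserstein distance between spheres. arXiv:2306.10586.

Baernstein, A.; and Taylor, B. A. 1976. Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Mathematical Journal*, 43(2): 245–268.

Bilyk, D.; Dai, F.; and Matzke, R. 2018. The Stolarsky principle and energy optimization on the sphere. *Constructive Approximation*, 48: 31–60.

Hardin, D. P.; Michaels, T. J.; and Saff, E. B. 2016. A Comparison of Popular Point Configurations on $\mathbb S^2$. arXiv:1607.04590.

Leung, P. K.; Okada, R.; and Wong, S. L.-H. 2026. Sample Complexity for the 2-Gromov-Wasserstein Distance. arXiv:2607.27514.

Lui, K. Y. C.; Ding, G. W.; Huang, R.; and McCann, R. J. 2018. Dimensionality Reduction has Quantifiable Imperfections: Two Geometric Bounds. arXiv:1811.00115.

McCann, R. J.; and Pass, B. 2020. Optimal transportation between unequal dimensions. *Archive for Rational Mechanics and Analysis*, 238: 1475–1520.

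Nguyen, T. T. 2026. Global Optimality of Normalized Linear Maps Between Geodesic Spheres. arXiv:2612.14301.

Séjourné, T.; Vialard, F.-X.; and Peyré, G. 2021. The Unbalanced Gromov Wasserstein Distance: Conic Formulation and Relaxation. In *Advances in Neural Information Processing Systems*.

Sverdlov, Y.; and Dym, N. 2025. On the Expressive Power of Sparse Geometric MPNNs. In *International Conference on Learning Representations*.

Vayer, T. 2026. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265.

Wang, S.-H.; Huang, Y.; Baker, J. M.; Sun, Y.-E.; Tang, Q.; and Wang, B. 2025. A Theoretically-Principled Sparse, Connected, and Rigid Graph Representation of Molecules. In *International Conference on Learning Representations*.

Zhang, Z.; Goldfeld, Z.; Mroueh, Y.; and Sriperumbudur, B. K. 2024. Gromov–Wasserstein Distances: Entropic Regularization, Duality, and Sample Complexity. *Annals of Statistics*, 52(4).
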